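# A short proof of the Meyn–Tweedie convergence bound, with a corrected constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a Markov chain have an aperiodic atom $\alpha$, and let $PV\le\lambda V+b\mathbb 1_\alpha$ with $V\ge1$ and $0\le\lambda<1$. We give a short, self-contained proof that

$$\sup_{|f|\le V}|P^nf(x)-\pi(f)|\le \frac{\rho}{\rho-\vartheta}\,V(x)\rho^n,\qquad \vartheta<\rho\le1,$$

where

$$[1-\vartheta]^{-1}=\frac{1}{(1-\lambda)^2}\Big[1-\lambda+b+\zeta_\alpha\, b\max(1-\lambda+b,\,1)\Big]$$

and $\zeta_\alpha$ is the renewal constant of Meyn and Tweedie. If $P(\alpha,\alpha)\ge\delta>0$, then $\zeta_\alpha\le 2b/[\delta(1-\lambda)]$. The convergence bound comes from conservation of mass and one Cauchy estimate for a quotient of scalar power series.

For $b\ge\lambda$ this contains the central theorem of Meyn and Tweedie with its printed constants. For $b<\lambda$ the printed theorem can fail, as we show with finite chains, because a factor $(1-\lambda)^{-1}$ was dropped in its derivation. Our bound implies their theorem for all $b$ once that factor is restored. Strongly aperiodic chains without an atom are handled by the same argument, with no split chain.

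KEYWORDS: geometric ergodicity, drift condition, computable bounds, residual kernel, renewal sequence

## 1 Convergence rates from a drift condition

Let $P$ be a Markov transition kernel on a measurable space $\mathsf X$. Throughout, $V:\mathsf X\to[1,\infty)$ is measurable, drift rates such as $\lambda$ lie in $[0,1)$, and drift constants such as $b$ are finite and non-negative. For a signed measure $\mu$ and a signed kernel $T$ put

$$\|\mu\|_V=\sup_{|f|\le V}|\mu(f)|,\qquad |\!|\!|T|\!|\!|_V=\sup_x\frac{\|T(x,\cdot)\|_V}{V(x)}.$$

If $\pi$ is an invariant probability, write $\Pi(x,\cdot)=\pi$. An *atom* is a non-empty measurable set $\alpha$ on which $P(x,\cdot)$ equals a fixed measure $P(\alpha,\cdot)$. It is *aperiodic* if $\gcd\{n\ge1:P^n(\alpha,\alpha)>0\}=1$. This holds for every accessible atom of a $\psi$-irreducible aperiodic chain.

Meyn and Tweedie [8] obtained explicit geometric bounds on $|\!|\!|P^n-\Pi|\!|\!|_V$ from the drift condition

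$$PV\le\lambda V+b\mathbb 1_\alpha. \tag{1}$$

Our aim is to reach such bounds, constants included, by a much shorter argument.

The proof in [8] starts from the qualitative theorem on $V$-uniform ergodicity. It bounds an operator resolvent by a first-entrance last-exit decomposition, an identity for weighted excursion sums and five moment estimates. It then continues the resolvent beyond the unit disc. A separate coupling of two renewal processes controls the renewal constant. Three other lines of work bear on the problem.

The closest is that of Baxendale [1] and Bednorz [2], who obtain different and often better constants from quantitative forms of Kendall's renewal theorem [7]. They too start from qualitative ergodicity and the first-entrance last-exit decomposition. This leaves four terms to estimate, one of which requires the renewal theorem.

Next there are the coupling bounds of Rosenthal [10] and the very short contraction proof of Hairer and Mattingly [3]. Given a univariate drift condition, these need a minorization on a whole level set $\{V\le d\}$ with $d$ above a threshold of order $2b/(1-\lambda)$. Condition (1) does not supply such a minorization for $P$, and these bounds do not involve the renewal constant.

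Finally, Hervé and Ledoux [4, 5] avoid splitting by using the residual kernel together with spectral theory. In [5] the rate is described through the roots of an analytic equation.

We also use the residual kernel, but we apply it to the signed measure $P^n(x,\cdot)-\pi$. Since this measure has mass zero, the weights with which it regenerates satisfy one convolution equation, whose solution has no pole at $z=1$. There is then no limiting term to identify and subtract. The proof needs no prior ergodic theorem, renewal theorem, operator theory or coupling.

Several ingredients are borrowed, and each is proved below.

- The residual kernel, its last-exit identity and the series for $\pi$ are classical; see Nummelin [9].
- The tail series $r(z)$, and the comparison of its values on two concentric circles, appear in [1, Section 3.1] and [2, Section 4].
- Proposition 4.1 is a simplified form of an estimate of Bednorz [2, Section 4], and its proof uses his truncation.
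- Adding a constant to $V$ is a device used in [8, Section 6] and [3].
- The chain in Section 6 comes from [1, Section 3.1] and [6, Section 1.6]. We use it with different parameters.

What we add is the mass-zero route to the explicit bound, a use of Parseval's identity that recovers the prefactor of [8], and the correction of the constant. We have not seen the need for this correction noted elsewhere.

Section 2 states the results and Section 3 contains the whole proof of the main theorem. Sections 4 and 5 treat the companion results, and Section 6 gives the counterexample.

## 2 The bounds

Theorems 2.1–2.4 correspond to the theorems with the same numbers in [8]. Given $\lambda$ and $b$, write

$$\varepsilon=1-\lambda,\qquad B=b/\varepsilon,$$

and define

$$M_*(\lambda,b,\zeta)=\frac{1+B}{\varepsilon}+\zeta B\max\Big(1+B,\frac1\varepsilon\Big). \tag{2}$$

This is increasing in each argument. For an atom $\alpha$ let $u_n=P^n(\alpha,\alpha)$, with $u_0=1$ and $u_{-1}=0$, and put

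$$\zeta_\alpha=\sup_{|z|<1}\Big|\sum_{n\ge0}(u_n-u_{n-1})z^n\Big|.$$

In [8] the supremum is over the closed disc, which cannot make it smaller.

**Theorem 2.1** *Let (1) hold for an aperiodic atom $\alpha$. Then $\zeta_\alpha<\infty$ and $P$ has a unique invariant probability $\pi$. If $M\ge M_*(\lambda,b,\zeta_\alpha)$ and $\vartheta=1-1/M$, then*

$$|\!|\!|P^n-\Pi|\!|\!|_V\le\frac{\rho}{\rho-\vartheta}\,\rho^n,\qquad \vartheta<\rho\le1,\quad n\ge0. \tag{3}$$

Theorem 2.1 of [8] asserts (3) with $M$ equal to

$$M_{\rm MT}(\lambda,b,\zeta)=\frac{1+B}{\varepsilon}+B^2+\zeta B(1+B) \tag{4}$$

at $\zeta=\zeta_\alpha$. This is formula (11) of [8] in our notation. The upper limit on $\rho$ is implicit there, since the proof takes $1/\rho>1$.

In the last display of [8, Section 4], the factor $\lambda B/\varepsilon+B$, which equals $B/\varepsilon$, is carried to the next line as $B$. The constant that the argument actually yields is

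$$M'_{\rm MT}(\lambda,b,\zeta)=\frac{1+B}{\varepsilon}+B^2+\frac{\zeta B(1+B)}{\varepsilon}. \tag{5}$$

Now $1+B\ge1/\varepsilon$ exactly when $b\ge\lambda$. Hence

$$M_*\le M'_{\rm MT}\ \text{ always},\qquad M_*=M_{\rm MT}-B^2\ \text{ when } b\ge\lambda .$$

So Theorem 2.1 gives the corrected theorem of [8] in full, and the printed one whenever $b\ge\lambda$. Theorem 2.5 shows that the printed one is false in general.

The renewal constant has a bound that is linear in $B$.

**Theorem 2.2** *If (1) holds for an atom with $P(\alpha,\alpha)\ge\delta>0$, then $\zeta_\alpha\le 2B/\delta$.*

Since $B\ge1$, this improves on the bound $(32-8\delta^2)\delta^{-3}B^2$ of [8].

The next two results concern drift towards a set $C$ that need not be an atom:

$$PV\le\lambda_CV+b_C\mathbb 1_C. \tag{6}$$

**Theorem 2.3** *Let (6) hold, and let $P(x,\cdot)\ge\delta\nu$ for $x\in C$, where $\delta>0$ and $\nu$ is a probability with $\nu(C)=1$. Choose any $\gamma\ge\max(0,\,b_C/\delta-\nu(V))$, for example $\gamma=b_C/\delta$, and put $\check\lambda=(\lambda_C+\gamma)/(1+\gamma)$. Then $P$ has a unique invariant probability. If*

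$$M\ge M_*\Big(\check\lambda,\ \frac{b_C}{\delta(1+\gamma)},\ \frac{2b_C}{\delta^2(1-\lambda_C)}\Big)$$

*and $\vartheta=1-1/M$, then*

$$|\!|\!|P^n-\Pi|\!|\!|_V\le(1+\gamma)\frac{\rho}{\rho-\vartheta}\,\rho^n,\qquad\vartheta<\rho\le1,\quad n\ge0.$$

Theorem 2.3 of [8] offers two sets of constants. In Section 5 we deduce the first as printed. We deduce the second with $M_*$ in place of $M_{\rm MT}$, and hence as printed when its parameters satisfy $\check b\ge\check\lambda$.

**Theorem 2.4** *Let (6) hold, and let $\alpha$ be an atom with $\sum_{j=1}^NP^j(x,\alpha)\ge\delta_C>0$ for $x\in C$. Put $K=N^2b_C/\delta_C$. Then some function $W$ with $V\le W\le V+K$ satisfies*

$$PW\le\Big(1-\frac{1-\lambda_C}{1+K}\Big)W+\frac KN\mathbb 1_\alpha .$$

*If $\alpha$ is aperiodic, Theorem 2.1 therefore applies to $W$, and its bound multiplied by $1+K$ holds in the $V$-norm.*

These constants are no larger than those of [8], whose $\lambda_N,b_N,\delta_N$ satisfy $\lambda_N\ge1-(1-\lambda_C)/(1+K)$ and $\min(b_N,b_N/\delta_N)\ge K$.

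The last result tests (2) and (4) against eigenvalues. If a finite chain has an eigenvalue $w\ne1$, its eigenfunction $f$ satisfies $\Pi f=0$. Thus $|\!|\!|P^n-\Pi|\!|\!|_V\ge|w|^n$, and (3) forces $M(1-|w|)\ge1$.

**Theorem 2.5** *For every $c>0$ there is a finite irreducible chain with a one-point atom, $P(\alpha,\alpha)>1/2$, a solution of (1), and an eigenvalue $w\ne1$, such that*

$$M_{\rm MT}(\lambda,b,240B^2)\,(1-|w|)<c,\qquad M_*(\lambda,b,4B)\,(1-|w|)\le340 .$$

Here $240B^2$ and $4B$ are the upper bounds on $\zeta_\alpha$ given, for $\delta=1/2$, by [8] and by Theorem 2.2. So no absolute multiple of (4) is valid in general. On the same chains, Theorems 2.1 and 2.2 give the spectral gap to within an absolute factor.

## 3 Bounding $P^n-\Pi$ by conservation of mass

We work under a hypothesis that covers both atoms and small sets:

$$P(x,\cdot)=Q(x,\cdot)+s(x)\nu,\qquad QV\le\lambda V,\qquad PV\le\lambda V+bs. \tag{7}$$

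Here $Q$ is a non-negative kernel, $s\ge0$ is a measurable function and $\nu$ is a probability. Put

$$r_n=\nu Q^n1,\qquad r(z)=\sum_{n\ge0}r_nz^n,\qquad m=r(1).$$

**Proposition 3.1** *Under (7), $\pi=m^{-1}\sum_{n\ge0}\nu Q^n$ is an invariant probability, $\pi(s)=1/m$, and*

$$\sum_{n\ge0}\nu Q^nV=m\,\pi(V)\le B. \tag{8}$$

*In particular $m$ and $\pi(V)$ lie in $[1,B]$.*

PROOF If $s$ vanished identically we would have $1\le P^nV\le\lambda^nV\to0$. So $s(x)>0$ for some $x$, and $s(x)\nu(V)\le PV(x)$ shows that $\nu(V)<\infty$. Hence $\sum\nu Q^nV\le\nu(V)/\varepsilon<\infty$, and $\pi$ is a probability with $\pi(V)<\infty$.

Since $\pi Q=\pi-\nu/m$, we have $\pi P=\pi+(\pi(s)-1/m)\nu$. Comparing total masses gives $\pi(s)=1/m$, and so $\pi P=\pi$. Integrating the last inequality of (7) against $\pi$ gives $\varepsilon\pi(V)\le b/m$. □

**Proposition 3.2** *Let (7) hold, and let $|r(z)|\ge1/\zeta>0$ for $|z|\le1$. Then (3) holds for every $M\ge M_*(\lambda,b,\zeta)$.*

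PROOF Put $R=1/\rho$, $t=1-\rho\in[0,1/M)$ and $H=\max(1+B,1/\varepsilon)$. We have $\zeta\ge1$ because $r(0)=1$. So (2) gives $\varepsilon M\ge1+B+\zeta B\ge B+2$, and therefore

$$\rho-\lambda>\varepsilon-\frac1M\ge\frac{\zeta B}{M},\qquad \rho^2-\lambda\ge\varepsilon-\frac2M\ge\frac{\varepsilon B}{B+2}. \tag{9}$$

*Step 1: conservation of mass.* Any finite signed measure $\mu$ satisfies $\mu P^{n+1}=\mu P^nQ+(\mu P^ns)\nu$. By induction,

$$\mu P^n=\mu Q^n+\sum_{k=1}^na_k\,\nu Q^{n-k},\qquad a_k=\mu P^{k-1}s. \tag{10}$$

Fix $x$ and take $\mu(f)=f(x)-\pi(f)$, so that $\mu P^n=P^n(x,\cdot)-\pi$ has mass zero. With $g_n=\mu Q^n1$, taking total masses in (10) gives $0=g_n+\sum_{k=1}^na_kr_{n-k}$. For the generating functions this says

$$a(z)=-g(z)/r(z),\qquad |z|<1. \tag{11}$$

*Step 2: the denominator.* We have $R^n-1=t\sum_{j=1}^nR^j$. Also $\sum_{n\ge j}\nu Q^nV\le\lambda^jB$, by (7) and (8). Hence

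$$D:=\sum_{n\ge0}(R^n-1)\,\nu Q^nV\le tB\sum_{j\ge1}(\lambda R)^j=\frac{t\lambda B}{\rho-\lambda}\le\frac{\lambda\,tM}{\zeta}, \tag{12}$$

where the last step uses (9). For $|z|\le1$ we have $|r(Rz)-r(z)|\le D$. Thus $|r(z)|\ge(1-tM)/\zeta>0$ for $|z|\le R$.

*Step 3: the numerator.* Both $Q^n1(x)$ and $\pi Q^n1$ lie between $0$ and $\min(1,\lambda^nBV(x))$. Their difference $g_n$ therefore satisfies $|g_n|\le1$ and $|g_n|\le\lambda^nBV(x)$. Since $g_0=0$, (9) gives

$$\sum_{n\ge0}g_n^2R^{2n}\le\frac{\lambda B\,V(x)}{\rho^2-\lambda}\le(B+2)\Big(\frac1\varepsilon-1\Big)V(x)\le(H+1)(H-1)V(x)\le H^2V(x)^2 .$$

*Step 4: Cauchy's estimate.* Both $g_n$ and $r_n$ are $O(\lambda^n)$, and $\lambda R<1$. By Step 2, $g/r$ is analytic on a neighbourhood of $\{|z|\le R\}$. By (11), $|a_k|R^k$ is at most the mean of $|g/r|$ over $|z|=R$. By the Cauchy–Schwarz inequality, Parseval's identity and Step 3, the mean of $|g|$ over that circle is at most $HV(x)$. So

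$$|a_k|R^k\le\frac{\zeta H\,V(x)}{1-tM}.$$

Insert this in (10). Since $\|\mu Q^n\|_V\le\lambda^n(1+B)V(x)$ and $\sum_jR^j\nu Q^jV\le B+D$, we obtain

$$R^n\,|\!|\!|P^n-\Pi|\!|\!|_V\le1+B+\frac{\zeta(B+D)H}{1-tM}. \tag{13}$$

Finally $\zeta D\le\lambda$ by (12), and $H\le(1+B)/\varepsilon$. Hence

$$\zeta(B+D)H\le\zeta BH+\lambda(1+B)/\varepsilon\le M-1-B.$$

The right side of (13) is thus at most $1+(M-1)/(1-tM)=\rho/(\rho-\vartheta)$. □

**Proof of Theorem 2.1:** Condition (7) holds with $s=\mathbb 1_\alpha$, $\nu=P(\alpha,\cdot)$ and $Q=\mathbb 1_{\alpha^c}P$. Taking $\mu=\nu$ in (10) and comparing masses gives $1=\sum_{k=0}^nu_kr_{n-k}$. That is,

$$\sum_{n\ge0}(u_n-u_{n-1})z^n=1/r(z),\qquad|z|<1. \tag{14}$$

To see that $\zeta_\alpha$ is finite, note that $r_n=\mathsf P(\tau>n)$, where $\tau$ is the return time to $\alpha$ from $\alpha$. So $(1-z)r(z)=1-\mathsf E z^\tau$. A zero of $r$ in the closed unit disc would have $z^\tau=1$ almost surely. Then $z^n=1$ whenever $u_n>0$, and aperiodicity gives $z=1$. But $r(1)=m\ne0$.

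Since $r$ is continuous on the closed disc, (14) now shows that $\zeta_\alpha<\infty$ and that $|r|\ge1/\zeta_\alpha$ there. Proposition 3.2 gives (3), and (3) implies that $\pi$ is unique. □

## 4 Bounding $\zeta_\alpha$

In this section and in Section 6, $\pi$ denotes the number $3.14\ldots$

**Proposition 4.1** *Let $\tau$ be a positive integer random variable with finite mean $m$ and $\mathsf P(\tau=1)\ge\delta>0$. Then $r(z)=\sum_{n\ge0}\mathsf P(\tau>n)z^n$ satisfies $|r(z)|\ge\delta/(2m)$ for $|z|\le1$.*

PROOF Since $(1-z)r(z)=\mathsf E[1-z^\tau]$, there are no zeros in the open disc. By the minimum modulus principle, continuity and conjugation, it suffices to treat $z=e^{i\theta}$ with $0<\theta\le\pi$. Put

$$d=|1-z|\ge2\theta/\pi,\qquad A=\{\tau\theta\le\pi\},\qquad q=\mathsf P(A^c),\qquad w=\mathsf E[1-z^\tau;A].$$

Then $1-q\ge\delta$, and Markov's inequality gives $q\le m\theta/\pi\le md/2$.

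Let $n\ge1$ satisfy $n\theta\le\pi$. Then $\operatorname{Re}(1-z^n)\ge1-\cos\theta=d^2/2$. Also $\operatorname{Re}(1+z+\dots+z^{n-1})\ge1$, because $\cos j\theta+\cos(n-j)\theta\ge0$ for $1\le j<n$. Taking expectations over $A$ gives

$$\operatorname{Re}w\ge(1-q)d^2/2,\qquad |w|\ge d\,\operatorname{Re}\frac{w}{1-z}\ge(1-q)d .$$

Consequently

$$|w+q|^2=|w|^2+2q\operatorname{Re}w+q^2\ge(1-q)d^2+q^2\ge\delta d^2+q^2 .$$

On the other hand $w+q=(1-z)r(z)+\mathsf E[z^\tau;A^c]$, so $|w+q|\le d|r(z)|+q$. Squaring, and using $|r(z)|\le m$, we find

$$\delta\le|r(z)|\,\big(|r(z)|+2q/d\big)\le2m|r(z)| .\qquad□$$

**Proof of Theorem 2.2:** Combine (14), Proposition 4.1 and the bound $m\le B$ from Proposition 3.1. □

## 5 Bounding chains with drift to a general set

**Proof of Theorem 2.3:** Put

$$s=\delta\mathbb 1_C,\qquad Q(x,\cdot)=P(x,\cdot)-s(x)\nu,\qquad W=\frac{V+\gamma}{1+\gamma},\qquad b=\frac{b_C}{\delta(1+\gamma)} .$$

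Since $V\ge1$, we have $W\ge1$ and $\lambda_CV+\gamma\le\check\lambda(V+\gamma)$. So (6) gives $PW\le\check\lambda W+bs$. The choice of $\gamma$ ensures $\nu(W)\ge b$, and hence $QW\le\check\lambda W$. Thus (7) holds for $W$, $\check\lambda$ and $b$, with $B=b_C/[\delta(1-\lambda_C)]$.

The numbers $r_n$ decrease from $r_0=1$ to $0$, so they are the tail probabilities of a positive integer variable $\tau$. Its mean is $m\le B$, and $\mathsf P(\tau=1)=1-r_1=\nu(s)=\delta$. By Proposition 4.1, Proposition 3.2 applies with $\zeta=2B/\delta$. Finally $W\le V\le(1+\gamma)W$, so the $V$-norm is at most $1+\gamma$ times the $W$-norm. □

We now compare this with [8, Theorem 2.3]. That theorem assumes $V\le\mathrm v_C$ on $C$, takes a particular $\gamma=\gamma_C$, and uses $M_{\rm MT}(\check\lambda,\check b,\bar\zeta_C)$. Put $\beta=b_C/(1-\lambda_C)$. Taking infima in (6) shows that $\beta\ge\inf V\ge1$. By the monotonicity of $M_*$, the claims made after Theorem 2.3 reduce to

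$$\gamma_C\ge\max(0,\,b_C/\delta-\nu(V)),\qquad\check b\ge b_C/\delta,\qquad\bar\zeta_C\ge2\beta/\delta^2. \tag{15}$$

The first set of constants is

$$\gamma_C=\delta^{-2}(4b_C+2\delta\lambda_C\mathrm v_C),\qquad\check b=\mathrm v_C+\gamma_C,\qquad\bar\zeta_C=(4-\delta^2)\delta^{-5}\beta^2 .$$

Here (15) is immediate. Moreover $\check b\ge1>\check\lambda$, so the printed constant is valid.

The second set applies when $\eta=\inf_{x\in C}P(x,C)-\delta>0$, and is

$$\eta\gamma_C=b_C/\delta-\nu(V)+\lambda_C\mathrm v_C,\qquad\check b=\nu(V)-\lambda_C+\gamma_C,\qquad\bar\zeta_C=\frac{1-\eta^2}{2\delta^4\eta}\beta^2 .$$

The invariant probability satisfies $\pi\ge\pi(s)\nu$ with $\pi(s)>0$, so integrating (6) gives $(1-\lambda_C)\nu(V)\le b_C/\delta$. As $\nu(V)\le\mathrm v_C$, this yields $\eta\gamma_C\ge0$, and hence $\gamma_C\ge\eta\gamma_C$. The first two parts of (15) follow. The third follows from $4\delta^2\eta\le4\eta(1-\eta)^2\le1-\eta\le1-\eta^2$.

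**Proof of Theorem 2.4:** Let $h=\sum_{j=0}^{N-1}(N-j)P^j\mathbb 1_{\alpha^c}$. Then $0\le h\le N^2$, and telescoping gives

$$Ph-h=N\mathbb 1_\alpha-\sum_{j=1}^NP^j\mathbb 1_\alpha\le N\mathbb 1_\alpha-\delta_C\mathbb 1_C .$$

So $W=V+(b_C/\delta_C)h$ satisfies $PW\le W-(1-\lambda_C)V+(K/N)\mathbb 1_\alpha$. Both claims now follow from $V\le W\le V+K\le(1+K)V$. □

## 6 Bounding a nearly periodic chain

The chain below waits briefly at $0$ and then travels deterministically round a long cycle.

**Proof of Theorem 2.5:** Fix $k>0$, to be chosen, and let $L>2+2k$ be an integer. On $\{0,\dots,L-1\}$ set

$$P(0,0)=1-k/L,\qquad P(0,L-1)=k/L,\qquad P(j,j-1)=1\quad(j\ge1).$$

Take $\alpha=\{0\}$, $\lambda=1-1/L$ and $V(j)=\lambda^{-j}$. Then $PV=\lambda V$ off $\alpha$. Since $\lambda^{-(L-1)}<e<3$, we have $PV(0)\le1+2k/L$. So (1) holds with $b=(1+2k)/L$, and $B=1+2k$ does not depend on $L$. As $L\to\infty$, (4) and (2) give

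$$M_{\rm MT}(\lambda,b,240B^2)=(2+2k)L+O(1),\qquad M_*(\lambda,b,4B)=(16k^2+18k+6)L. \tag{16}$$

The function $f(j)=w^{-j}$ satisfies $Pf=wf$ exactly when $w^{L-1}(w-1+k/L)=k/L$. With $w=1+\sigma/L$, this equation reads

$$(1+\sigma/L)^{L-1}(\sigma+k)=k. \tag{17}$$

Its left side converges locally uniformly to $e^\sigma(\sigma+k)$.

We choose $k$ together with a root of the limiting equation. Let $0<\varphi\le1/10$ and $y=2\pi-\varphi$. By the intermediate value theorem there is $a>0$ with

$$(a+y\cot\varphi)\,e^a=y/\sin\varphi .$$

Put $k=a+y\cot\varphi$ and $\sigma_0=-a+iy$. Then $\sigma_0+k=(y/\sin\varphi)e^{i\varphi}=ke^{a+i\varphi}$, while $e^{\sigma_0}=e^{-a-i\varphi}$. Hence $e^{\sigma_0}(\sigma_0+k)=k$.

By Hurwitz's theorem, (17) has roots $\sigma_L\to\sigma_0$. So for large $L$ the chain has an eigenvalue $w_L\ne1$, and

$$L(1-|w_L|)\to a. \tag{18}$$

The equation defining $a$ gives $e^a\le1/\cos\varphi$, so that $a\le\frac12\tan^2\varphi$. It also gives $y\cot\varphi\le k\le2\pi/\sin\varphi$. Therefore

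$$ak^2\le2\pi^2/\cos^2\varphi<20,\qquad k>61,\qquad k\to\infty\ \text{ as }\varphi\to0 .$$

By (16) and (18), as $L\to\infty$ the two products in the theorem converge to

$$(2+2k)a<\frac{40(1+k)}{k^2}\qquad\text{and}\qquad(16k^2+18k+6)a\le17k^2a<340 .$$

Choose $\varphi$ so small that the first limit is below $c$, and then take $L$ large. □

Already $\varphi=1/10$ makes the first limit less than $0.7$, which is enough to contradict (3) with the printed constant (4).
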